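\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bi}{\mathrm{bi}}

\begin{document}
\title{\textbf{The Exponential Rate of the Least Effort in Bilateral Boundary Control of One-Dimensional Reaction-Diffusion PDEs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much control effort a second Dirichlet actuator saves for the equation $u_t=\epsilon u_{xx}+\lambda(x)u$, to leading exponential order as $\epsilon\to0$. For every continuous $\lambda$, the least worst-case $L^2$ effort needed to reach rest in time $T/\sqrt\epsilon$, or to stabilize the plant when $\max\lambda>0$, is $\exp((\Theta+o(1))/\sqrt\epsilon)$. We identify $\Theta$ with no assumption of symmetry and no restriction on the number of maxima of $\lambda$. With two actuators, $\Theta$ is obtained by folding the domain at a point that depends on the growth rate of the mode and solves a nonlocal balance equation. For stabilization we deduce a necessary and sufficient condition for the second actuator to lower $\Theta$, and we show that it exactly halves the worst exponent over all rearrangements of $\lambda$. For constant $\lambda>0$, bilateral backstepping needs exponentially less effort than any unilateral controller, and exponentially more than the best bilateral one.
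\end{abstract}

\section{Introduction}
Boundary control of a reaction-diffusion equation becomes exponentially expensive when reaction dominates diffusion. Vazquez and Krstic~\cite{VK} extended backstepping to plants with an actuator at each end, and compared this bilateral design with the unilateral one through the norms of the explicit constant-coefficient kernels. The bilateral kernels were smaller for strongly unstable plants. They also noted that the problem can be folded at the midpoint into a system of two equations. Later work made the folding point a design parameter and studied numerically its influence on the effort of each actuator~\cite{CVK,KD}.

These are comparisons between particular designs. They leave open how much effort two actuators must spend, and how the work should be divided when the plant is not symmetric.

Sharp exponents for the least effort are known for constant coefficients. The cost of fast controls for the heat equation was settled by the upper bound of Dard\'e and Ervedoza~\cite{DE} and a recent matching lower bound of Lissy (see the account in~\cite{Glass}). Koike and Laheurte~\cite{KL} found the uniform control times for the constant-speed transport-diffusion problem of Coron and Guerrero~\cite{CG}. For variable coefficients the closest work is that of Laurent and L\'eautaud~\cite{LL}. They reduce a transport-diffusion equation with one actuator to a heat equation with a single-well potential, and obtain upper and lower bounds in terms of Agmon distances and spectral gaps. With one actuator the control problem is a scalar moment problem~\cite{FR}. With two actuators and an even coefficient, it splits by parity into two scalar problems. Without symmetry this splitting is lost, and to our knowledge the exponent has not been determined.

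This paper finds the bilateral exponent, in the limit of small diffusivity, for an arbitrary continuous reaction coefficient. Each actuator has a price for handling a mode. The price is the tunneling distance from the actuator to the mode, plus a logarithmic potential generated by the other modes that the actuator handles. The modes divide so that each is handled at the lower price, and the exponent is the highest price paid. The same argument gives the unilateral exponents needed for the comparison.

The lower bound starts from the Laplace transform of a control that steers an eigenfunction to zero, as in~\cite{CG}. The division of the modes is analogous to the vector equilibrium problems of Hermite--Pad\'e approximation~\cite{NS} and to Wardrop's traffic equilibrium~\cite{Wardrop}. The main new tool is a maximum principle for the \emph{pair} of transformed boundary values, which yields both the lower and the upper bound. It needs no eigenvalue gaps. This matters because the gaps can be exponentially small when the coefficient has several maxima.

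Section~\ref{s:main} states the problem and the main result. Section~\ref{s:fold} solves the balance equation, and Section~\ref{s:ode} studies the transformed plant. The two bounds are proved in Sections~\ref{s:lower} and~\ref{s:upper}. Section~\ref{s:explicit} computes some exponents in closed form, Section~\ref{s:comp} compares one actuator with two, and Section~\ref{s:end} lists open questions.

\section{Reaction-Diffusion PDEs and Their Least Control Effort}\label{s:main}
Consider, for $x\in[-L,L]$ and a real continuous function $\lambda$, the plant
\begin{equation}\label{plant}
u_t=\epsilon u_{xx}+\lambda(x)u,\qquad u(t,\pm L)=U_\pm(t),\qquad u(0,\cdot)=u_0 .
\end{equation}
For $L^2$ data, solutions are defined by transposition and are continuous in time with values in $H^{-1}$. We write $h=\sqrt\epsilon$ and label the ends by $j=\pm$. The nonempty set $S\subset\{-,+\}$ lists the available actuators, and $U_j=0$ for $j\notin S$. The three cases are denoted by the subscripts $-$, $+$ and $\bi$.

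Fix $T\in(0,\infty]$ and set $\tau=T/h$. The least worst-case effort is
\begin{equation}\label{J}
J_S=\sup_{\|u_0\|_{L^2}\le1}\ \inf\big\{\|U\|_{L^2(0,\tau)}:\ u(\tau,\cdot)=0\big\}.
\end{equation}
The case $T=\infty$ is stabilization. There the constraint means $u(t,\cdot)\to0$ in $H^{-1}$, and we always assume $\max\lambda>0$. The infimum runs over all input signals, so $J_S$ bounds from below the effort of every controller, linear or not. After rescaling time, $\epsilon\to0$ is the limit of a large reaction coefficient $\lambda/\epsilon$ with unit diffusivity and horizon $T\sqrt\epsilon$.

\subsection{Distances, densities and potentials}
Square roots are taken with nonnegative real part. For $s\in\C$ define
\[
d_-(x,s)=\int_{-L}^x\re\sqrt{s-\lambda(\xi)}\,d\xi,\qquad
d_+(x,s)=\int_x^L\re\sqrt{s-\lambda(\xi)}\,d\xi,\qquad D(s)=d_-+d_+ .
\]
For real $s=E$ these are the Agmon distances from $x$ to the two ends. Let $\nu(x,E)=\frac12(\lambda(x)-E)^{-1/2}$ if $E<\lambda(x)$, and $\nu=0$ otherwise. Put
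\[
n_-(x,E)=\int_{-L}^x\nu(\xi,E)\,d\xi,\qquad n_+(x,E)=\int_x^L\nu(\xi,E)\,d\xi,\qquad n(E)=n_-+n_+ .
\]
Thus $n/(\pi h)$ is the Weyl density of modes with growth rate $E$. The function $n$ lies in $L^{3/2}_{\rm loc}$ by Minkowski's inequality, vanishes for $E\ge\max\lambda$, and is $O(|E|^{-1/2})$ as $E\to-\infty$.

To a density $0\le m\le n$ we attach a potential $V[m]$. For $T=\infty$,
\begin{equation}\label{Vinf}
V[m](s)=\frac1\pi\int_0^\infty\log\left|\frac{s+E}{s-E}\right|m(E)\,dE\quad(\re s\ge0),\qquad V[m](s)=0\quad(\re s<0).
\end{equation}
For $T<\infty$, let $\rho(s)=\sqrt{s^2+b^2}$, where $b\ge0$ is the least number such that
\begin{equation}\label{b}
\frac2\pi\int_\R\frac{m(E)}{\sqrt{E^2+b^2}}\,dE\le T ,
\end{equation}
and set
\begin{equation}\label{VT}
V[m](s)=\frac T2\re\big(s-\rho(s)\big)+\frac1\pi\int_\R\log\left|\frac{\rho(s)+\rho(E)}{s-E}\right|m(E)\,dE .
\end{equation}
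To treat both cases together, we use the notation
\[
\begin{array}{llll}
T<\infty:& \Pi=\C,& I=\R,& \psi(s)=T\min(0,\re s),\\
T=\infty:& \Pi=\{\re s>0\},& I=(0,\infty),& \psi(s)=0 .
\end{array}
\]
The modes to be controlled occupy the region $\mathcal R=\{(x,E)\in[-L,L]\times I:\ E<\lambda(x)\}$.

\subsection{Main result}
A \emph{fold} is a measurable function $f:I\to[-L,L]$. Among the modes with growth rate $E$, it gives those to the left of $f(E)$ to the left actuator and the others to the right actuator. Its densities and potentials are $m_j(E)=n_j(f(E),E)$ and $V_j=V[m_j]$. The fold is \emph{balanced} if
\begin{equation}\label{balance}
V_-(E)+d_-(f(E),E)=V_+(E)+d_+(f(E),E)\qquad\text{for a.e. }E\in I .
\end{equation}

\begin{theorem}\label{main}
Let $\lambda$ be continuous and $T\in(0,\infty]$, with $\max\lambda>0$ if $T=\infty$. A balanced fold exists, and all balanced folds have the same potentials $V_\pm$. Moreover,
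\begin{equation}\label{thetabi}
\lim_{\epsilon\to0}\sqrt\epsilon\,\log J_\bi=\Theta_\bi:=\sup_{(x,E)\in\mathcal R}\ \min_{j=\pm}\big\{V_j(E)+d_j(x,E)\big\}.
\end{equation}
With the actuator $j$ alone,
\begin{equation}\label{thetauni}
\lim_{\epsilon\to0}\sqrt\epsilon\,\log J_j=\Theta_j:=\sup_{(x,E)\in\mathcal R}\big\{V[n](E)+d_j(x,E)\big\}.
\end{equation}
\end{theorem}

For $T=\infty$, and when $0$ is not an open-loop eigenvalue, the infimum in (\ref{J}) is attained by the classical minimum-energy state feedback on the unstable modes. The theorem then also gives the effort of the best static feedback law.

In the proofs we set $V_j=V[n]$ when $S=\{j\}$, and we write
\[
P(x,s)=\min_{j\in S}\{V_j(s)+d_j(x,s)\},\qquad\text{so that}\quad\Theta_S=\sup_{\mathcal R}P .
\]

\subsection{Facts on subharmonic functions}
The following standard results are used throughout.

\emph{(F1)} \cite[Theorem 4.1.9]{Hor} Let $p_h$ be a sequence of subharmonic functions on a domain, locally uniformly bounded above. Some subsequence either tends to $p\equiv-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic function $p$. Along it, $\limsup\sup_K(p_h-F)\le\sup_K(p-F)$ for compact $K$ and continuous $F$. We always refine the subsequence so that it also converges a.e. Limits equal to $-\infty$ satisfy every upper bound and are omitted from maxima.

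\emph{(F2)} \cite{Ran} A subharmonic function on a half-plane that is at most $C(1+|s|)^{1/2}$, and has boundary values at most $c$, is at most $c$. A subharmonic function on $\C$ that is bounded above is constant. For subharmonic functions bounded above, isolated points are removable, and finitely many boundary points may be ignored in the maximum principle. If $p\le q$ a.e., where $p$ is subharmonic and $q$ is subharmonic or continuous, then $p\le q$ everywhere.

\section{The Balance Equation}\label{s:fold}
The function $d_j(x,\cdot)$ is continuous and subharmonic on $\C$. Its Laplacian is the measure $2n_j(x,E)\,dE$ on the real axis. The potentials have real-axis mass of the opposite sign.

\begin{lemma}\label{l:V}
Let $0\le m\le n$ and $V=V[m]$.

(a) $V$ is continuous on $\C$, $V(\bar s)=V(s)$, and $\psi\le V\le\psi+C(1+|s|)^{1/2}$.

(b) If $T=\infty$, then $-\Delta V=2m\,dE$ in $\Pi$, and $V$ vanishes on $\partial\Pi$ and at infinity. If $T<\infty$, then $V$ vanishes on the slits $\Sigma=\{iy:|y|\ge b\}$ and $-\Delta V=2m\,dE+\zeta$. Here $\zeta$ is a positive measure on $\Sigma$ whose density tends to $T$ at infinity.

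(c) If $0\le\theta_k\le1$ and $\theta_k\to\theta$ weakly-$*$ in $L^\infty(I)$, then $V[\theta_kn]\to V[\theta n]$ pointwise on $I$.
\end{lemma}

\begin{proof}
For $T=\infty$, $V$ is the half-plane Green potential of a compactly supported $L^{3/2}$ density, and the claims are immediate.

Let $T<\infty$. The logarithm $g(s,E)$ in (\ref{VT}) is the Green function of $\C\setminus\Sigma$. Since $|\rho(s)|\le|s|+b$,
\begin{equation}\label{g}
0\le g(s,E)\le\log\Big(1+\frac{2(|s|+b)}{|s-E|}\Big).
\end{equation}
By the properties of $n$, the integral in (\ref{VT}) is continuous and $O((1+|s|)^{1/2})$. The first term of (\ref{VT}) differs from $\psi$ by at most $Tb/2$. Both terms vanish on $\Sigma$. Off $\Sigma$ we have $-\Delta V=2m\,dE$. The jump of $-\partial V/\partial(\re s)$ across $\Sigma$ at $iy$ is
\[
\frac{|y|}{\sqrt{y^2-b^2}}\Big(T-\frac2\pi\int_\R\frac{\rho(E)\,m(E)}{E^2+y^2}\,dE\Big).
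\]
This is nonnegative by (\ref{b}) and tends to $T$. The tips $\pm ib$ are removable, so (b) holds.

If $s=iy$ with $|y|<b$, then $g=\operatorname{artanh}(\rho(s)/\rho(E))\ge\rho(s)/\rho(E)$, and (\ref{b}) is an equality. Hence $V\ge0$ on the whole imaginary axis. In each open half-plane $V-\psi$ is superharmonic and bounded below, so $V\ge\psi$.

The left side of (\ref{b}) is weakly-$*$ continuous in $\theta$ for each $b>0$, and is strictly decreasing in $b$ unless $m=0$. Therefore $b$ depends continuously on $\theta$. Now (c) follows from (\ref{g}) and dominated convergence of the kernels in $L^1(n\,dE)$.
\end{proof}

\subsection{A comparison principle}
Let $\mathcal D$ be the class of functions $a$ on $\Pi$ such that $a(\bar s)=a(s)$ and, for some constant $c$, the function $a+cD$ is subharmonic near each point of $I\setminus\{0\}$. This class contains $\pm d_j(x,\cdot)$ and $\pm V[m]$, and is closed under sums and maxima. Define the normal derivative
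\[
Na(E)=\lim_{y\downarrow0}\frac{a(E+iy)-a(E)}y .
\]

\begin{lemma}\label{l:N}
(a) For $a\in\mathcal D$ this limit exists locally in measure on $I\setminus\{0\}$, and $2Na$ is the density of the absolutely continuous part of $\Delta a$ restricted to the real axis. In particular, $Nd_j(x,\cdot)=n_j(x,\cdot)$ and $NV[m]=-m$.

(b) For a.e. $E$, $N(\max_ja_j)(E)$ is the largest $Na_j(E)$ among the indices that attain $\max_ja_j(E)$.

(c) If $a\in\mathcal D$ is subharmonic off the real axis and $Na\ge0$ a.e., then $a$ is subharmonic in $\Pi\setminus\{0\}$.
\end{lemma}

\begin{proof}
For (a) it suffices to treat subharmonic $a$. Locally, $a$ is a harmonic function plus $\frac1{2\pi}\int\log|s-z|\,d\mu(z)$, where $\mu=\Delta a$. By symmetry, twice the difference quotient equals
\[
\int k_y(E-z)\,d\mu(z)+O(y),\qquad k_y(z)=\frac1{2\pi y}\log\Big|1+\frac{y^2}{z^2}\Big| .
\]
On $\R$, $k_y$ is a symmetric decreasing approximate identity. Hence the contribution of $\mu|_\R$ converges a.e. to the density of its absolutely continuous part. The integral $\int_\R|k_y(E-z)|\,dE$ is a bounded function of $\im z/y$ that vanishes at infinity. Hence the contribution of the rest of $\mu$ tends to zero in $L^1$.

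Part (b) follows by passing to a sequence of values of $y$ along which the quotients converge a.e. For (c), note that $\Delta a\ge-2cn\,dE$ near the real axis, so the singular part of $\Delta a$ on that axis is nonnegative. The absolutely continuous part is nonnegative by (a).
\end{proof}

\begin{lemma}\label{l:comp}
Let $W_j$ be finitely many potentials of the form $V[m]$. Let $a_j\in\mathcal D$ be subharmonic off the real axis, with $a_j\le-\psi$. If $M=\max_j(a_j+W_j)$ satisfies $NM\ge0$ a.e. on $\{E\in I:M(E)>0\}$, then $M\le0$ in $\Pi\setminus\{0\}$.
\end{lemma}

\begin{proof}
Each $a_j+W_j$ is nonpositive on the slits of $W_j$, so its positive part is subharmonic off the real axis. By Lemma~\ref{l:N}, $M^+=\max(M,0)$ is subharmonic in $\Pi\setminus\{0\}$. Also $M^+\le\max_j(W_j-\psi)$.

If $T=\infty$, this bound vanishes on $\partial\Pi$ and at infinity, so $M^+=0$. If $T<\infty$, the origin is removable, and $M^+$ is $O(|s|^{1/2})$ at infinity and bounded on the imaginary axis. By (F2) it is constant. It vanishes far out on the imaginary axis, so the constant is zero.
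\end{proof}

\subsection{Existence and uniqueness}\label{s:exist}
Let $\mathcal K=\{\theta\in L^\infty(I):0\le\theta\le1\}$, which is convex, compact and metrizable in the weak-$*$ topology. Given $\theta\in\mathcal K$, put $V_-=V[\theta n]$, $V_+=V[(1-\theta)n]$, and
\[
Z(x,E)=V_-(E)+d_-(x,E)-V_+(E)-d_+(x,E).
\]
This function is continuous and nondecreasing in $x$. Let $n^<(E)$ and $n^\le(E)$ be the integrals of $\nu(\cdot,E)$ over $\{Z<0\}$ and $\{Z\le0\}$. Associate with $\theta$ the nonempty convex set
\[
\{\theta'\in\mathcal K:\ n^<\le\theta'n\le n^\le\ \text{a.e.}\}.
\]
If $\theta_k\to\theta$, then $Z_k\to Z$ pointwise by Lemma~\ref{l:V}(c). Thus $\liminf n_k^<\ge n^<$ and $\limsup n_k^\le\le n^\le$ a.e. Fatou's lemma on bounded measurable sets of values of $E$ shows that this set-valued map has a closed graph. By the Kakutani--Fan--Glicksberg theorem~\cite{Gli}, a map with closed graph and nonempty convex values, on a compact convex subset of a locally convex space, has a fixed point. Let $\theta$ be one.

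Where $V_+-V_--D>0$ we have $Z(L,E)<0$, so $\theta n=n$ and $N(V_+-V_--D)=0$ a.e. Lemma~\ref{l:comp}, with $W=V_+$ and $a=-V_--D$, gives $V_+-V_-\le D$. In the same way $V_--V_+\le D$. Therefore $Z(-L,E)\le0\le Z(L,E)$. The zeros of $Z(\cdot,E)$ form a nonempty closed interval, on which $n_-(\cdot,E)$ runs from $n^<$ to $n^\le$. Let $f(E)$ be the least point of this interval at which $n_-=\theta n$. Then $f$ is a balanced fold with potentials $V_\pm$.

Now let $f$ and $f'$ be two balanced folds. If $V_--V_-'>V_+-V_+'$ at $E$, then (\ref{balance}) forces $f(E)<f'(E)$, and so $N(V_--V_-')=m_-'-m_-\ge0$. The opposite inequality is symmetric. In case of equality, the two normal derivatives add up to zero, so the larger is nonnegative. Thus $N\max_j(V_j-V_j')\ge0$ a.e. Lemma~\ref{l:comp} with $a_j=-V_j'$ gives $V_j\le V_j'$, and exchanging the folds gives equality. This proves the first assertion of Theorem~\ref{main}.

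\subsection{From fixed folding points to the balanced fold}
The plant will supply one subharmonic function for each fixed point $x$. The next lemma combines them, using at each growth rate the point selected by the fold.

\begin{lemma}\label{l:key}
Let $\sigma=\pm1$ and $a_j\in\mathcal D$ for $j\in S$. In the bilateral case, assume that $\max_j(a_j-\sigma d_j(x,\cdot))$ is subharmonic in $\Pi$ for every $x\in(-L,L)$; one of the $a_j$ may be $-\infty$. If $S=\{j\}$, assume that $a_j-\sigma D$ is subharmonic in $\Pi$. Then
\[
N\max_{j\in S}(a_j+\sigma V_j)\ge0\qquad\text{a.e. on }I .
\]
\end{lemma}

\begin{proof}
If $S=\{j\}$, then $N(a_j+\sigma V[n])=N(a_j-\sigma D)\ge0$.

In the bilateral case, Lemma~\ref{l:N} gives the following for a.e. $E$. For every rational $x$, some index $j$ attains $\max_j(a_j(E)-\sigma d_j(x,E))$ and satisfies $Na_j(E)\ge\sigma n_j(x,E)$. Fix such an $E$ at which $n(E)<\infty$ and (\ref{balance}) holds. Let $x\to f(E)$ along rationals for which the index is the same. By continuity in $x$, this index attains the maximum at $x=f(E)$, and $Na_j(E)\ge\sigma m_j(E)$.

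By (\ref{balance}), the numbers $a_j(E)+\sigma V_j(E)$ and $a_j(E)-\sigma d_j(f(E),E)$ differ by an amount that does not depend on $j$. Hence the same index attains $\max_j(a_j+\sigma V_j)(E)$. For this index $N(a_j+\sigma V_j)=Na_j-\sigma m_j\ge0$, and Lemma~\ref{l:N}(b) concludes the proof.
\end{proof}

\section{The Plant in the Laplace Domain}\label{s:ode}
Consider the equation
\begin{equation}\label{ode}
\epsilon v''+\lambda(x)v=sv ,
\end{equation}
and write $\mathbf v=(v,hv')$. Let $e_j(s,x)$ be the solution with $e_j=0$ and $he_j'=-j$ at $x=jL$. It is entire in $s$. Constancy of the Wronskian gives $e_-(s,L)=e_+(s,-L)=:\chi(s)$.

The zeros of $\chi$ are the Dirichlet eigenvalues $\mu_k$ of $A=\epsilon\partial_x^2+\lambda$. They satisfy
\begin{equation}\label{weyl}
\mu_k\le\max\lambda-\epsilon(k\pi/2L)^2 ,
\end{equation}
so only $O(1/h)$ of them exceed any fixed level. Let $\phi_k$ be real orthonormal eigenfunctions and $\beta_k^j=-j\epsilon\phi_k'(jL)$. The equation gives $|\beta_k^j|\le C(1+|\mu_k|)$. By the initial conditions and Green's formula,
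\begin{equation}\label{ident}
h\phi_k=\beta_k^j\,e_j(\mu_k,\cdot),\qquad \int_{-L}^L\phi_k\,e_{-j}(s,\cdot)\,dx=\frac{\beta_k^j\,\chi(s)}{s-\mu_k}.
\end{equation}
Gronwall's inequality gives, for $h\le1$,
\begin{equation}\label{gron}
|\mathbf e_j(s,x)|\le\exp\big(C(1+|s|)^{1/2}/h\big).
\end{equation}
It also shows that, for any nonzero solution, $h\log|\mathbf v|$ is Lipschitz in $x$, uniformly in $h$ and for bounded $s$.

\begin{lemma}\label{l:wkb}
As $h\to0$, the following hold.

(a) For $s\notin\R$ and $x\ne jL$, $h\log|e_j(s,x)|\to d_j(x,s)$ and $he_j'/e_j\to-j\sqrt{s-\lambda(x)}$.

(b) $h\log|e_j(s,x)|\le d_j(x,s)+o(1)$, uniformly in $x$ and for bounded $s\in\C$.

(c) $h\log|\chi|\to D$ in $L^1_{\rm loc}(\C)$ and locally uniformly off $\R$. For each bounded real interval $Q$ of positive length, $\sup_Q(h\log|\chi|-D)\to0$.
\end{lemma}

\begin{proof}
Take $j=-$ and $s\notin\R$. The identity $\epsilon\im(e_-'\bar e_-)=\im s\int_{-L}^x|e_-|^2$ shows that $\im(e_-'\bar e_-)$ has the sign of $\im s$. Let $x_h\to x$ with $(x_h+L)/h\to\infty$, and put $q=\sqrt{s-\lambda(x)}$. Normalize the functions $\xi\mapsto e_-(s,x_h+h\xi)$ to have unit Cauchy data at $\xi=0$. A subsequence converges in $C^1_{\rm loc}(-\infty,0]$ to $c_1\exp(q\xi)+c_2\exp(-q\xi)$. Since $\re q>0$ and $\im q$ has the sign of $\im s$, the sign condition as $\xi\to-\infty$ forces $c_2=0$.

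Consequently $he_-'/e_-$ is uniformly as close as we wish to $\sqrt{s-\lambda}$ on $[-L+Kh,L]$, if $K$ is large and $h$ is small. Also $e_-(s,-L+Kh)$ has the nonzero limit $\sinh(Kq_0)/q_0$, where $q_0=\sqrt{s-\lambda(-L)}$. Integrating $e_-'/e_-$ proves (a). The case $j=+$ is symmetric.

Part (b) follows from (a), (\ref{gron}), (F1) and the Lipschitz bound. The convergence in (c) follows from (F1) and the harmonicity of $\log|\chi|$ off $\R$. Finally, suppose that $h\log|\chi|\le D-\delta$ on $Q$ along a sequence, with $\delta>0$. By (b) and the maximum principle in the upper half-disc over $Q$, the difference $h\log|\chi|-D$ would stay below a negative constant at an interior point. This contradicts (a).
\end{proof}

\begin{lemma}\label{l:fam}
For a sequence $h\to0$, let $v(s,x)$ be solutions of (\ref{ode}) that are holomorphic in $s\in\Pi$ and real for real $s$. Assume that $h\log|v(s,\pm L)|$ are locally uniformly bounded above, and pass to limits $p_\pm$ as in (F1). Then, for every $x\in(-L,L)$, the function
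\[
\max_j\big(p_j-d_j(x,\cdot)\big)
\]
is subharmonic in $\Pi$ (or $-\infty$), and it is the limit of $h\log|\mathbf v(\cdot,x)|$ in the sense of (F1).
\end{lemma}

\begin{proof}
We have $\chi\mathbf v=v(s,L)\,\mathbf e_-+v(s,-L)\,\mathbf e_+$. For $s\notin\R$, the directions of $\mathbf e_-$ and $\mathbf e_+$ have linearly independent limits by Lemma~\ref{l:wkb}(a), so the two terms cannot cancel. This gives the convergence a.e.

Locally $h\log|\mathbf v|\le C-h\log|\chi|$, and the right side is bounded in $L^1_{\rm loc}$. The subharmonic functions $h\log|\mathbf v|$ are therefore locally uniformly bounded above, and (F1) applies. Each of their limits equals the stated maximum a.e. Both become subharmonic when $D$ is added, so they agree everywhere.
\end{proof}

\section{Lower Bound on the Effort}\label{s:lower}
Fix $(x_0,E_0)\in\mathcal R$ with $|x_0|<L$. We first find an eigenfunction that is not small near $x_0$. For a normalized bump function $\varphi$, let
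\[
g_h(x)=h^{-1/4}\varphi\Big(\frac{x-x_0}{\sqrt h}\Big)\exp\Big(\frac{ix\sqrt{\lambda(x_0)-E_0}}h\Big).
\]
Then $\|g_h\|=1$ and $\delta_h:=\|(A-E_0)g_h\|\to0$. At least $3/4$ of $\|g_h\|^2$ is carried by the $O(1/h)$ eigenvalues within $2\delta_h$ of $E_0$. One of them has $|\langle g_h,\phi_k\rangle|\ge c\sqrt h$. Since $\|g_h\|_{L^1}\le1$ for small $h$, we obtain eigenpairs $(\mu,\phi)$ and points $x_h$ such that
\begin{equation}\label{mode}
\mu\to E_0,\qquad x_h\to x_0,\qquad|\phi(x_h)|\ge c\sqrt h .
\end{equation}

Let $\gamma>\liminf h\log J_S$. Along a sequence, there is a real admissible control for $u_0=\phi$ with $\|U\|\le e^{\gamma/h}$. The transform $\hat u(s,\cdot)=\int_0^\tau e^{-st}u(t,\cdot)\,dt$ is holomorphic in $\Pi$. It satisfies $(s-\epsilon\partial_x^2-\lambda)\hat u=\phi$ and $\hat u(s,jL)=\hat U_j(s)$. Hence
\[
v=e^{-\gamma/h}\big(\phi-(s-\mu)\hat u\big)
\]
solves (\ref{ode}), with $v(\mu,\cdot)=e^{-\gamma/h}\phi$ and $v(s,jL)=-e^{-\gamma/h}(s-\mu)\hat U_j(s)$.

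By the Cauchy--Schwarz inequality, Lemma~\ref{l:fam} applies and $p_j\le-\psi$. That lemma supplies the hypothesis of Lemma~\ref{l:key} with $\sigma=1$ and $a_j=p_j$. (If $S=\{j\}$, then $p_{-j}=-\infty$, and we let $x\to-jL$.) Lemma~\ref{l:comp} now gives $p_j\le-V_j$ for $j\in S$.

The limit of $h\log|\mathbf v(\cdot,x_0)|$ is therefore at most the continuous function $-P(x_0,\cdot)$. By (\ref{mode}), the Lipschitz bound and (F1),
\[
-\gamma\le\limsup h\log|\mathbf v(\mu,x_h)|\le-P(x_0,E_0).
\]
Since $P$ is continuous, this proves $\liminf h\log J_S\ge\Theta_S$.

\section{Upper Bound on the Effort}\label{s:upper}
\subsection{The dual problem}
The modes of (\ref{plant}) obey $\dot u_k=\mu_ku_k+\sum_j\beta_k^jU_j$. For a finite real sum $z=\sum c_k\phi_k$, restricted to $\mu_k>0$ if $T=\infty$, define
\[
Y_j(t)=\sum_kc_k\beta_k^je^{-\mu_kt}.
\]
We recall why an inequality $\|z\|^2\le K^2\sum_{j\in S}\|Y_j\|^2_{L^2(0,\tau)}$, valid for all such $z$, implies $J_S\le K$. The Riesz theorem provides a control with $\|U\|\le K\|u_0\|$ and $\sum_j\beta_k^j\hat U_j(\mu_k)=-u_k(0)$ for all the indices involved. If $T<\infty$, this says that $u(\tau,\cdot)=0$.

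If $T=\infty$, the control is a finite sum of decaying exponentials, and the components of $u$ with $\mu_k>0$ and with $\mu_k<0$ tend to zero. Should $0$ be an eigenvalue, add to one input a multiple of $\prod_{\mu_k>0}(1-\partial_t/\mu_k)[\alpha\varphi(\alpha t)]$, where $\varphi\in C_c^\infty(0,1)$ has integral one. This adjusts the moment at $0$ without changing those at $\mu_k>0$, and its norm tends to zero with $\alpha$.

Suppose now that $\gamma>\Theta_S$ and $J_S>e^{\gamma/h}$ along a sequence $h\to0$. Then there are sums $z$ with
\begin{equation}\label{contra}
\|z\|=e^{\gamma/h},\qquad\|Y_j\|_{L^2(0,\tau)}\le1\quad(j\in S).
\end{equation}
We show that this is impossible. Define
\[
R_j(s)=\sum_k\frac{c_k\beta_k^j}{s-\mu_k}.
\]
By (\ref{ident}), $\chi R_j=\int z\,e_{-j}\,dx$ is entire. Passing to a subsequence, write the limit of $h\log|\chi R_j|$ on $\C$ as $r_j+D$. Then $h\log|R_j|\to r_j$ a.e., and $r_j\le\gamma$ by Lemma~\ref{l:wkb}(b).

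Again by (\ref{ident}), the residue of $R_je_j$ at $\mu_k$ is $hc_k\phi_k$ for both values of $j$. Hence $R_-e_--R_+e_+$ is an entire family of solutions of (\ref{ode}). Its values at $L$ and $-L$ are $\chi R_-$ and $-\chi R_+$. By Lemma~\ref{l:fam}, $\max_j(r_j+d_j(x,\cdot))$ is subharmonic for every interior $x$. Each $r_j+D$ is subharmonic as well. Lemma~\ref{l:key} with $\sigma=-1$, together with Lemma~\ref{l:N}(c), shows that
\begin{equation}\label{M}
M=\max_{j\in S}(r_j-V_j)\quad\text{is subharmonic in }\Pi .
\end{equation}
When $T<\infty$ the origin is no exception, because $M+D$ is subharmonic there and $\Delta D$ has no atom.

\subsection{Infinite horizon}
For $\re s<0$ we have $R_j(s)=-\int_0^\infty e^{st}Y_j(t)\,dt$, so $r_j\le0$ there for $j\in S$. Let $B(s)=\prod_{\mu_k>0}\frac{s-\mu_k}{s+\mu_k}$. The function $BR_j$ belongs to the Hardy space $H^2(\Pi)$ and has the same modulus as $R_j$ on the imaginary axis. Thus $|BR_j|\le(2\re s)^{-1/2}$ in $\Pi$.

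The product $B$ has $O(1/h)$ factors, and $|s+\mu_k|^2/|s-\mu_k|^2\le1+4\mu_k\re s/(\im s)^2$. It follows that $M\le\min\{\gamma,\ C\re s/(\im s)^2\}$. By (\ref{M}) and (F2), $M\le0$. Hence $r_j\le V_j$ on $\C$ for $j\in S$.

\subsection{Finite horizon}
Let $\tilde z=\sum c_ke^{-\mu_k\tau}\phi_k$, and form $\tilde R_j$ from $\tilde z$ as $R_j$ was formed from $z$. Then
\begin{equation}\label{glue}
e^{s\tau}\tilde R_j(s)-R_j(s)=\int_0^\tau e^{st}Y_j(t)\,dt .
\end{equation}
For $j\in S$ and $\re s\le0$, the right side has modulus at most $\sqrt\tau$. Together with (\ref{gron}), this gives
\begin{equation}\label{growth}
|\chi\tilde R_j(s)|\le\exp\big(C(1+|s|)^{1/2}/h\big)
\end{equation}
on the imaginary axis, with $C$ independent of $h$. For each $h$, the entire function $\chi\tilde R_j=\int\tilde z\,e_{-j}\,dx$ satisfies $\log|\chi\tilde R_j|\le C_h(1+|s|)^{1/2}$. Apply (F2) to $h\log|\chi\tilde R_j|-C'\re\sqrt{1\pm s}$ in the half-plane $\pm\re s>0$. This extends (\ref{growth}) to $\C$, with a larger constant.

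We may therefore define $\tilde r_j$ from $\tilde R_j$ for $j\in S$, and $\tilde r_j\le C(1+|s|)^{1/2}$. The argument for (\ref{M}) shows that $\tilde M=\max_{j\in S}(\tilde r_j+T\re s-V_j)$ is subharmonic in $\C$. By (\ref{glue}),
\begin{equation}\label{match}
\max(r_j,0)=\max(\tilde r_j+T\re s,\,0)\qquad(\re s<0).
\end{equation}
This holds a.e., and hence everywhere, since both sides become subharmonic when $D$ is added.

Fix $\delta>0$. In the strip $-\delta/T<\re s<0$ we have $-V_j\le-\psi<\delta$, so (\ref{match}) gives $\max(M,\delta)=\max(\tilde M,\delta)$ there. The function equal to $\max(M,\delta)$ for $\re s\ge0$ and to $\max(\tilde M,\delta)$ for $\re s<0$ is therefore subharmonic in $\C$. It is $O(|s|^{1/2})$ at infinity and bounded on the imaginary axis. By (F2) it is constant.

If the constant exceeded $\delta$, then $M$ would be constant near $iy$ for large $y$. Near such a point, Lemma~\ref{l:V}(b) shows that each $r_j-V_j-\frac T4|\re s|$ is subharmonic. So $M-\frac T4|\re s|$ would be subharmonic, which is false for constant $M$. Hence the constant is $\delta$. Letting $\delta\to0$ and using (\ref{match}) once more, we obtain for $j\in S$
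\begin{equation}\label{rbound}
r_j\le V_j-\psi\quad\text{on }\C,\qquad\tilde r_j+T\re s\le V_j\quad\text{for }\re s<0 .
\end{equation}
The first of these inequalities was proved above for $T=\infty$ too.

Finally, (\ref{ident}) gives $c_ke^{-\mu_k\tau}=h^{-1}\beta_k^{-j}(\chi\tilde R_j)(\mu_k)$. By (\ref{growth}),
\[
|c_k|\le\exp\big((T\mu_k+C(1+|\mu_k|)^{1/2})/h\big).
\]
In view of (\ref{weyl}), there is a constant $K_0>0$ such that the part of $z$ with $\mu_k<-K_0$ has norm $o(e^{\gamma/h})$. For $T=\infty$ we take $K_0=0$.

\subsection{Recovering the state}
Fix a small $\eta>0$. By Lemma~\ref{l:wkb}(c) we can choose points $E_1<\dots<E_l$, depending on $h$ but with $l$ fixed, such that
\[
E_1<-K_0,\qquad E_l>\max\lambda,\qquad E_{i+1}-E_i\le\eta,\qquad h\log|\chi(E_i)|\ge D(E_i)-o(1).
\]
They can be taken in a bounded set independent of $h$ and $\eta$. Let $z_i$ be the part of $z$ with $\mu_k\in(E_i,E_{i+1})$, and let $Q_i$ be the rectangle $[E_i,E_{i+1}]\times[-\eta,\eta]$. For each $j\in S$,
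\begin{equation}\label{cauchy}
z_i(x)=\frac1{2\pi\mathrm i h}\oint_{\partial Q_i}R_j(s)\,e_j(s,x)\,ds .
\end{equation}
If $T<\infty$ and $Q_i\subset\{\re s\le-\eta\}$, we replace $R_j$ by $e^{s\tau}\tilde R_j$. By (\ref{glue}) this does not change the integral. On the remaining rectangles $|\psi|=O(\eta)$.

The entire function $\chi$ has order less than one and only real zeros. By Hadamard's factorization, $|\chi(E+iy)|$ increases with $|y|$. This controls the vertical sides of $Q_i$, and Lemma~\ref{l:wkb}(c) controls the horizontal sides. Hence $h\log|\chi|\ge D-\omega(\eta)-o(1)$ on $\partial Q_i$. Here and below $\omega(\eta)$ denotes a quantity independent of $h$ that tends to zero with $\eta$.

Now estimate (\ref{cauchy}) using (\ref{rbound}), (F1) and Lemma~\ref{l:wkb}(b), and choose the better $j$ for each $x$. Uniformly in $x$ and in $E\in[E_i,E_{i+1}]$,
\begin{equation}\label{point}
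h\log|z_i(x)|\le P(x,E)+\omega(\eta)+o(1).
\end{equation}

Assume $z_i\ne0$. Take $E=E_i$ if $T<\infty$, and $E=\max(E_i,0)$ if $T=\infty$. Then $\langle Az_i,z_i\rangle\ge E\|z_i\|^2$, and Poincar\'e's inequality gives
\[
\epsilon\Big(\frac\pi{2L}\Big)^2\|z_i\|^2\le\epsilon\|z_i'\|^2\le\int_{-L}^L(\lambda-E)z_i^2\,dx\le C\sup_{\lambda(x)>E}z_i(x)^2 .
\]
Where $\lambda(x)>E$ we have $P(x,E)\le\Theta_S$. By (\ref{point}), $h\log\|z_i\|\le\Theta_S+\omega(\eta)+o(1)$. Choose $\eta$ so that $\Theta_S+\omega(\eta)<\gamma$. Summing over $i$ gives $\|z\|=o(e^{\gamma/h})$, which contradicts (\ref{contra}). Thus $\limsup h\log J_S\le\Theta_S$, and Theorem~\ref{main} is proved.

\section{Explicit Exponents}\label{s:explicit}
\subsection{Fixed folding points}
Suppose that $\lambda$ has the same distribution of values on $[-L,0]$ as on $[0,L]$, as is the case when $\lambda$ is even. Then $f\equiv0$ is balanced and $V_\pm=V[n/2]$, so (\ref{thetabi}) is explicit. For stabilization, every other coefficient requires a fold that varies with the growth rate.

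\begin{proposition}
Let $T=\infty$. If a balanced fold equals a constant $x_0$ on $(0,\max\lambda)$, then $x_0=0$ and $\lambda$ has the same distribution on the two halves of the domain.
\end{proposition}

\begin{proof}
The function $V_-+d_-(x_0,\cdot)-V_+-d_+(x_0,\cdot)$ is harmonic in $\Pi$, is even in $\im s$, and vanishes on a real interval. So it vanishes identically, and $d_-(x_0,iy)=d_+(x_0,iy)$ for all $y$. For large $y$,
\[
\re\sqrt{iy-\lambda}=\sum_{k\ge0}\binom{1/2}k(-\lambda)^k\,y^{1/2-k}\cos\frac{\pi(1-2k)}4 .
\]
None of the numerical coefficients is zero. Hence $\int_{-L}^{x_0}\lambda^k\,dx=\int_{x_0}^L\lambda^k\,dx$ for all $k\ge0$, which proves the claim.
\end{proof}

\subsection{Stabilization with a constant coefficient}
Let $\lambda>0$ be constant and $T=\infty$. Then $d_\pm=0$ on $\mathcal R$ and $V_\pm=V[n]/2$. For $E=\lambda(1-a^2)$ with $0\le a<1$,
\[
V[n](E)=\frac{2L\sqrt\lambda}\pi\int_0^1\log\left|\frac{2-a^2-\xi^2}{\xi^2-a^2}\right|d\xi .
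\]
This decreases with $a$, because the numerator decreases and $\frac d{da}\int_0^1\log|\xi^2-a^2|\,d\xi=\log\frac{1+a}{1-a}\ge0$. Evaluating at $a=0$ gives
\begin{equation}\label{kappa}
\Theta_\bi=\kappa L\sqrt\lambda,\qquad\Theta_\pm=2\kappa L\sqrt\lambda,\qquad\kappa=\frac{2\sqrt2}\pi\log(1+\sqrt2)\approx0.7935 .
\end{equation}

\subsection{Fast control of the heat equation}
As a check, take $\lambda=0$ and $T<\infty$. Then $m_\pm=L/(2\sqrt{|E|})$ for $E<0$. Put $c_0=\int_0^\infty(t+t^3)^{-1/2}dt=\Gamma(1/4)^2/(2\sqrt\pi)$. Formula (\ref{b}) gives $\sqrt b=Lc_0/(\pi T)$, and an integration by parts in (\ref{VT}) gives $V_\pm(0)=Lc_0\sqrt b/(2\pi)$.

The function $H=V_\pm+L\re\sqrt s-\frac T2\re s$ satisfies $-\Delta H=\zeta$ and $H=O(1+|s|)$. It is even, since its odd part is harmonic and sublinear. Hadamard's representation gives $H(s)=H(0)-\frac1{2\pi}\int_{y>b}\log|1+s^2/y^2|\,d\zeta$. Hence $V_\pm(E)\le V_\pm(0)$ for $E<0$, and
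\[
\Theta_\bi=\frac{\Gamma(1/4)^4}{8\pi^3}\,\frac{L^2}T .
\]
This is the sharp constant of Dard\'e--Ervedoza and Lissy~\cite{DE,Glass}.

\section{Comparison Between One and Two Actuators}\label{s:comp}
In this section $T=\infty$ and $\max\lambda>0$, so that $V_-+V_+=V[n]$. Clearly $\Theta_\bi\le\Theta_\pm$. Whether the inequality is strict can be decided without solving the balance equation.

\begin{corollary}\label{c:useless}
The left actuator brings no exponential saving, that is, $\Theta_\bi=\Theta_+$, if and only if
\begin{equation}\label{useless}
V[n](E)+d_+(x,E)\le d_-(x,E)\qquad\text{for all }(x,E)\in\mathcal R .
\end{equation}
The same holds with the two ends exchanged.
\end{corollary}

\begin{proof}
Under (\ref{useless}), $\theta=0$ is a fixed point in Section~\ref{s:exist}. Thus $V_-=0$ and $V_+=V[n]$, and (\ref{thetabi}) reduces to (\ref{thetauni}).

Conversely, let $\Theta_\bi=\Theta_+$, and let $(x_0,E_0)$ maximize the bilateral $P$ on the closure of $\mathcal R$. If $E_0>0$, then $\Theta_\bi\le\Theta_+-V_-(E_0)$, so $m_-=0$ a.e. For a.e. $E$, every $x$ with $\lambda(x)>E$ then satisfies $x\ge f(E)$, and so $Z(x,E)\ge0$. By continuity, this is (\ref{useless}).

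If $E_0=0$, then $d_\pm(x_0,0)\ge\Theta_+$. For $(x,E)\in\mathcal R$ we have $d_+(x,0)\le\Theta_+\le d_+(x_0,0)$. Therefore $d_-(x,E)\ge d_-(x,0)\ge d_-(x_0,0)\ge\Theta_+$, which again gives (\ref{useless}).
\end{proof}

Both extremes occur. Let $|\lambda|\le1$, with $\lambda=-1$ outside narrow bumps of height $1$. As the width of the bumps tends to zero, $V[n]\to0$ uniformly. For a single sufficiently narrow bump centered at a fixed point of $(0,L)$, condition (\ref{useless}) holds, and the left actuator does not lower the exponent. For one bump at each end, $\Theta_\pm\to2\sqrt2L$ while $\Theta_\bi\to0$.

The factor of two in (\ref{kappa}) survives in general as a statement about the worst arrangement of a given coefficient.

\begin{corollary}
Let $\Phi=\sup_{0<E<\max\lambda}(V[n](E)+D(E))$, which depends only on the distribution of values of $\lambda$. Among the continuous rearrangements of $\lambda$, the largest value of $\Theta_+$ is $\Phi$, attained by the decreasing rearrangement. The largest value of $\Theta_\bi$ is $\Phi/2$, attained by the symmetric decreasing rearrangement.
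\end{corollary}

\begin{proof}
We have $d_+\le D$, with equality at $x=-L$, where the decreasing rearrangement has its maximum. The minimum in (\ref{thetabi}) is at most the average $\frac12(V[n]+D)$. For an even coefficient, equality holds at $x=0$, where the symmetric decreasing rearrangement has its maximum.
\end{proof}

It remains to locate backstepping on this scale. For constant $\lambda>0$, the design of~\cite{VK} uses the transformation $w=\mathcal Tu=u-\int_{-x}^xK(x,\xi)u(\xi)\,d\xi$, where
\[
K(x,\xi)=-\frac{\operatorname{sgn}(x)\sqrt\lambda}{2h}\sqrt{\frac{x+\xi}{x-\xi}}\ \mathrm I_1\!\left[\frac{\sqrt{\lambda(x^2-\xi^2)}}h\right].
\]
It satisfies $\mathcal T(\epsilon\partial_x^2+\lambda)=\epsilon\partial_x^2\mathcal T$, and it preserves parity and the Cauchy data at $x=0$. The feedback imposes $w(t,\pm L)=0$. Let $J_{\rm bs}$ be the supremum of $\|U\|_{L^2(0,\infty)}$ over $\|u_0\|\le1$ in this closed loop.

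\begin{proposition}
For constant $\lambda>0$, $\lim_{\epsilon\to0}\sqrt\epsilon\log J_{\rm bs}=L\sqrt\lambda$.
\end{proposition}

\begin{proof}
We have $\|\mathcal T\|\le\exp((L\sqrt\lambda+o(1))/h)$. The kernel of $\mathcal T^{-1}$ is obtained by replacing $\lambda$ with $-\lambda$. This turns $\mathrm I_1$ into $\mathrm J_1$, so that kernel is $O(1/\epsilon)$. Each $U_j(t)$ is the integral of $w(t,\cdot)$ against it, and $w$ decays at the rate $\epsilon(\pi/2L)^2$. The upper bound follows.

For the lower bound, fix an even bump $\varphi\ge0$ supported in $(-\eta,\eta)$. Choose $s\in[h,Ch]$ such that $k=\sqrt{\lambda-s}/h$ satisfies $|\cos kL|=1$, which is possible for a fixed large $C$. Take $u_0=(s-A)\varphi$, whose norm is bounded. Then $\hat u(s,x)=\varphi(x)+a\cos kx$ for some $a$. Since $\mathcal T\cos kx=\cosh(x\sqrt s/h)$, the feedback gives
\[
a\cosh(L\sqrt s/h)=\int_{-L}^LK(L,\xi)\varphi(\xi)\,d\xi .
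\]
Hence $h\log|a|\ge\sqrt{\lambda(L^2-\eta^2)}-o(1)$. Finally, $\|U_+\|\ge\sqrt{2s}\,|\hat U_+(s)|=\sqrt{2s}\,|a|$, and $\eta$ is arbitrary.
\end{proof}

In terms of the parameter $\delta=L\sqrt{\lambda/\epsilon}$ of~\cite{VK}, the logarithms of the three efforts behave as follows when $\delta\to\infty$.
\begin{center}
\begin{tabular}{lc}
\hline
Best bilateral controller & $\kappa\delta\approx0.79\,\delta$\\
Bilateral backstepping of~\cite{VK} & $\delta$\\
Best unilateral controller & $2\kappa\delta\approx1.59\,\delta$\\
\hline
\end{tabular}
\end{center}
The advantage observed in~\cite{VK} over unilateral backstepping therefore holds against every unilateral controller.

\section{Concluding Remarks}\label{s:end}
For Dirichlet actuation of (\ref{plant}) with any continuous reaction coefficient, the least bilateral effort has an exact exponential rate as $\epsilon\to0$, and this rate is determined by a balanced fold. The result concerns the leading exponent only, and for general asymmetric coefficients the fold is characterized implicitly by (\ref{balance}).

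Two questions remain open here. The first is whether a backstepping design can attain $\Theta_\bi$ through a suitable choice of target system. The second is the effect of advection of order $\sqrt\epsilon$, which introduces exponential weights in the norms, as in~\cite{CG,LL}, and is not covered by Theorem~\ref{main}.

\end{document}
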